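# Approximating 0-Extension in Terms of Rooted Clique Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the *0-extension problem* consists of a weighted graph $G$, a set of $k$ terminals among its vertices, and a semimetric on the terminals. Every other vertex must be sent to a terminal, and an edge pays its weight times the distance between the images of its ends. Let $h$ be the largest order of a clique minor of $G$ in which every branch set contains a terminal. Thus $h\le k$, and $h<r$ if $G$ has no $K_r$-minor.

We give a randomized polynomial-time algorithm with expected approximation ratio $O(\log h/\log\log h)$. The best previous ratios were $O(\log k/\log\log k)$ in general and $O(\log r)$ for $K_r$-minor-free graphs. Our bound also holds for arbitrary $G$ when the terminal distances are path distances in a given graph $H$, with $h$ measured in $H$. In terms of $k$ alone we do not improve the order of growth, but we obtain the ratio $(1+o(1))\ln k/\ln\ln k$. All bounds are relative to the metric relaxation.

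**Key words.** 0-extension, approximation algorithm, metric relaxation, graph minor, random partition

## 1. Introduction

Let $G=(V,E)$ be a graph with nonnegative edge weights $c$, let $T\subseteq V$ be a set of $k$ *terminals*, and let $d$ be a semimetric on $T$. The problem 0-EXTENSION, due to Karzanov [14], asks for a map $f:V\to T$ that fixes every terminal and minimizes
$$\sum_{uv\in E}c(u,v)\,d(f(u),f(v)).$$
When all distances between distinct terminals equal 1, this is the multiway cut problem.

Calinescu, Karloff, and Rabani [7] gave two ways to round the *metric relaxation* of the problem. The first has ratio $O(\log k)$ on every graph. The second uses the decomposition of Klein, Plotkin, and Rao [15] and has ratio $O(r^3)$ on graphs without a $K_{r,r}$-minor.

The two bounds have since been improved separately. Fakcharoenphol, Harrelson, Rao, and Talwar [11] lowered the first to $O(\log k/\log\log k)$. For the second, the method of Lee and Naor [16] turns padded decompositions with parameter $\beta$ into an $O(\beta)$-approximation; see also Archer et al. [3]. Conroy and Filtser [10] proved that $K_r$-minor-free graphs have $\beta=O(\log r)$. This followed the bounds $O(r)$ for such graphs [1], $O(\log g)$ for genus $g$ [17], and $O(\log w)$ for treewidth $w$ [12]. Their padding parameter is optimal, so this route cannot go below $\log r$.

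We prove one bound that contains the first result and improves the second. For a graph $H$ and $T\subseteq V(H)$, let $h(H,T)$ be the largest number of disjoint, connected, pairwise adjacent vertex sets of $H$, each containing a vertex of $T$. We round the metric relaxation with expected loss
$$O(\log h/\log\log h),\qquad h=h(G,T).$$
In particular, the ratio is $O(\log r/\log\log r)$ for $K_r$-minor-free graphs, $O(\log w/\log\log w)$ for treewidth $w$, and $O(\log g/\log\log g)$ for genus $g$. If $d$ is given by path distances in a graph $H$, we may take $h=h(H,T)$ instead, whatever $G$ is.

Our rounding also has ratio $(1+o(1))\ln k/\ln\ln k$ on every instance. We know of no earlier bound with this leading constant, and we do not claim that the constant is optimal.

There is little room for a better dependence on $h$. The integrality ratio of the relaxation was shown to be $\Omega(\sqrt{\log k})$ in [7], and $\Omega(\log^{2/3}k)$ by Schwartz and Tur [19]. Chen and Zhu [9] recently proved $\Omega(\log^{1-\varepsilon}k)$ for every fixed $\varepsilon>0$ and infinitely many $k$. Since $h\le k$, these lower bounds carry over to $h$.

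Our main step is a structural result. A padded decomposition produces parts of small diameter, and must pay a logarithmic factor to do so. We ask only that each part be covered by $O(h^3)$ small balls, and show that the price then drops to $2^{O(\log^* h)}$. The same $O(h^3)$ centers can serve a whole range of radii. Averaging over that range, as in [11], saves the factor $\log\log h$.

The proof adapts several earlier ideas. Our tree of regions is a cop decomposition in the sense of Andreae [2] and Abraham et al. [1]. The device of enlarging its branch sets a little whenever one of them is cut off comes from the buffered cop decomposition of Chang et al. [8]. To choose nodes of this tree consistently, we use a deterministic version of the recursion for the *interior point problem* in differential privacy, due to Beimel, Nissim, and Stemmer [4] and Bun et al. [6]. The rounding groups vertices by their distance to the terminals, as in [7, 11, 16], and uses exponential clocks, as in [5, 18]. Gupta and Talwar [13] give a related rounding for 0-EXTENSION. We prove all of these tools in the form we need.

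Section 2 gives the rounding procedure and the bound in terms of $k$. Section 3 proves the structural result and the bound in terms of $h$. Section 4 treats the integrality ratio. Ratios such as $O(\log h/\log\log h)$ mean $O(1)$ when the parameter is bounded. As is customary, we treat the sampling of real random variables, and computation with them, as exact.

## 2. A $(1+o(1))\ln k/\ln\ln k$-Approximation Algorithm

The metric relaxation (MET) is the linear program
$$\text{minimize }\sum_{uv\in E}c(u,v)\delta(u,v)\quad\text{over semimetrics $\delta$ on $V$ that agree with $d$ on $T$.}$$
Its value $Z^*$ is at most the optimal cost. We describe the rounding in the generality needed for Section 3.

Let $s\ge1$. A random partition of $T$ is an *$(s,N,\Delta)$-partition* if it has the following two properties.

- **(P1)** Every part $C$ comes with a set $M(C)\subseteq C$ of at most $N$ *centers*, and every terminal of $C$ is within distance $s\Delta$ of $M(C)$.
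- **(P2)** For every $U\subseteq T$ of diameter at most $\Delta$, the expected number of parts that meet $U$ is at most $s$.

We call $(T,d)$ *$(s,N)$-reducible* if it has such a partition for every $\Delta>0$. Taking one part, with every terminal a center, shows that $(T,d)$ is always $(1,k)$-reducible.

Suppose that $(T,d)$ is $(s,N)$-reducible. Increasing $N$ if necessary, assume $N\ge16$. Put
$$\xi_0=s\ln\ln N,\qquad \xi_1=\max\Big\{2\xi_0,\frac{\ln N}{\xi_0}\Big\},\qquad \kappa=\ln\frac{\xi_1}{\xi_0},\qquad \Gamma=9s+\frac{\ln N}{\kappa\xi_0}.$$
Let $\delta$ be a semimetric on $V$ extending $d$, and write $A_u=\min_{t\in T}\delta(u,t)$. All random choices below are independent.

> **The Rounding Procedure**
>
> 1. Map every terminal to itself, and every other $u$ with $A_u=0$ to a terminal at distance 0. The remaining steps concern vertices with $A_u>0$.
> 2. Choose $\alpha$ with $\log_2\alpha$ uniform in $[0,1)$. Let $\Delta_u$ be the least integer power of two that is at least $\alpha A_u$.
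> 3. For each value $\Delta$ that occurs, sample an $(s,N,6\Delta)$-partition $\mathcal P_\Delta$ and order its parts. Choose $\beta$ uniformly in $[1,2)$. Let $C_u$ be the first part $C$ of $\mathcal P_{\Delta_u}$ with $\delta(u,C)\le\beta\Delta_u$.
> 4. Choose $\xi\in[\xi_0,\xi_1]$ with density $1/(\kappa\xi)$. For each terminal $t$, choose an exponential random variable $X_t$ of mean 1. Let $f(u)$ be the center $t\in M(C_u)$ that minimizes $X_t\exp(\xi\,\delta(u,t)/\Delta_u)$.

We have $A_u\le\Delta_u<4A_u$, so $C_u$ exists. By (P1),
$$\delta(u,M(C_u))\le(2+6s)\Delta_u\le 8s\Delta_u. \tag{2.1}$$
We call the pair $(\Delta_u,C_u)$ the *group* of $u$.

The analysis of step 4 uses a few identities. Let $M$ be a set of at most $N$ terminals, and let $(\varphi_t)_{t\in M}$ be nonnegative numbers with minimum at most $B$. For $\lambda>0$ put
$$w_t=e^{-\lambda\varphi_t},\qquad W=\sum_{t\in M} w_t,\qquad p_t=w_t/W.$$
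Since $X_t/w_t$ is exponential with rate $w_t$, the terminal $t$ minimizes $X_te^{\lambda\varphi_t}$ with probability $p_t$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $\varphi_t$ under $p$. The entropy of $p$ is $\eta=\lambda\mu+\ln W$, and it lies in $[0,\ln N]$. Also $-\lambda B\le\ln W\le\ln N$. Differentiating in $\lambda$ gives $(\ln W)'=-\mu$, $\mu'=-\sigma^2$, and $\eta'=-\lambda\sigma^2$. Hence, for $0<\lambda_0<\lambda_1$,
$$\mu\le B+\frac{\ln N}{\lambda},\qquad \int_{\lambda_0}^{\lambda_1}\mu\,d\lambda\le\ln N+\lambda_1B,\qquad \int_{\lambda_0}^{\lambda_1}\lambda\sigma^2\,d\lambda\le\ln N. \tag{2.2}$$

**CLAIM 2.1.** *Conditioned on any outcome of steps 2 and 3, $E[\delta(u,f(u))]\le4\Gamma A_u$ for every $u\in V$.*

*Proof.* This is clear if $A_u=0$. Otherwise apply (2.1) and the first inequality of (2.2), with $\varphi_t=\delta(u,t)$ and $\lambda=\xi/\Delta_u$. Since $E[1/\xi]\le1/(\kappa\xi_0)$, the expectation is at most $\Gamma\Delta_u\le4\Gamma A_u$. ■

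The leading term of the ratio comes from pairs in the same group.

**LEMMA 2.2.** *Let $\ell=\delta(u,v)<\min\{A_u,A_v\}$. Conditioned on any outcome of steps 2 and 3 that puts $u$ and $v$ in the same group,*
$$E[d(f(u),f(v))]\le\Big(\frac{\ln N+9s\xi_1}{\kappa}+\sqrt{\frac{\ln N}{\kappa}}\Big)\ell .$$

We postpone the proof to the end of the section and first derive the guarantee. Define
$$\Phi(s,N)=\frac{\ln N+9s\xi_1}{\kappa}+\sqrt{\frac{\ln N}{\kappa}}+39s\Gamma .$$

**LEMMA 2.3.** *For all $u,v\in V$, $E[d(f(u),f(v))]\le\Phi(s,N)\,\delta(u,v)$. If $N\to\infty$ and $s=(\ln N)^{o(1)}$, then $\Phi(s,N)=(1+o(1))\ln N/\ln\ln N$.*

*Proof.* Let $\ell=\delta(u,v)$ and assume $A_u\le A_v$. Note that $A_v\le A_u+\ell$. Conditioned on any outcome of steps 2 and 3, Claim 2.1 and the triangle inequality give
$$E[d(f(u),f(v))]\le \ell+4\Gamma(A_u+A_v)\le13\Gamma\max\{\ell,A_u\}. \tag{2.3}$$
This settles the case $A_u\le\ell$, so assume $\ell<A_u$.

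The probability that $\Delta_u\ne\Delta_v$ is at most $\log_2(A_v/A_u)\le2\ell/A_u$. Now fix an $\alpha$ for which $\Delta_u=\Delta_v=\Delta$. If $C_u\ne C_v$, then $\beta\Delta$ lies between $\delta(u,C)$ and $\delta(v,C)$ for some part $C$ of $\mathcal P_\Delta$. For a given part this has probability at most $\ell/\Delta$. It is possible only if $C$ meets $\{t\in T:\delta(u,t)\le3\Delta\}$, a set of diameter at most $6\Delta$. By (P2), the probability that $C_u\ne C_v$ is therefore at most $s\ell/\Delta\le s\ell/A_u$.

So the groups of $u$ and $v$ differ with probability at most $3s\ell/A_u$. By (2.3), this event contributes at most $39s\Gamma\ell$ to the expectation. Lemma 2.2 bounds the rest.

Finally, suppose that $s=(\ln N)^{o(1)}$. For large $N$ we have $\xi_1=(\ln N)/\xi_0$, and so $\kappa=(1-o(1))\ln\ln N$. Moreover,
$$s\xi_1=\frac{\ln N}{\ln\ln N}=o(\ln N),\qquad s\Gamma=9s^2+\frac{\ln N}{\kappa\ln\ln N}=o\Big(\frac{\ln N}{\ln\ln N}\Big).$$
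The estimate for $\Phi$ follows. ■

**THEOREM 2.4.** *A randomized polynomial-time algorithm finds, for every instance of* 0-EXTENSION*, a solution of expected cost at most $(1+o(1))\frac{\ln k}{\ln\ln k}Z^*$. The $o(1)$ term depends only on $k$.*

*Proof.* Solve (MET) and round with the one-part partition, taking $s=1$ and $N=\max\{k,16\}$. Sum the bound of Lemma 2.3 over the edges, with their weights. ■

*Proof of Lemma 2.2.* Let $(\Delta,C)$ be the common group, and put $M=M(C)$ and $\lambda=\xi/\Delta$. For $t\in M$ and $\theta\in[0,1]$ define
$$g_t=\delta(v,t)-\delta(u,t)\in[-\ell,\ell],\qquad \varphi_t(\theta)=\delta(u,t)+\theta g_t .$$
We use $w_t,W,p_t,\mu,\sigma$ for the vector $\varphi(\theta)$. By (2.1) and $\ell<\Delta$, we may take $B=9s\Delta$ for every $\theta$. We also have
$$d(t,t')\le\varphi_t(\theta)+\varphi_{t'}(\theta), \tag{2.4}$$
because this holds at $\theta=0$ and at $\theta=1$.

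Fix $\lambda$. Call $t$ the *winner* at $\theta$ if it minimizes $\ln X_t+\lambda\varphi_t(\theta)$. The winner is $f(u)$ at $0$ and $f(v)$ at $1$. The functions being compared are affine in $\theta$. Almost surely no two of them coincide and no three agree at a point. The winner passes from $t$ to $t'$ at most once, and only if $g_t>g_{t'}$. By the triangle inequality, $d(f(u),f(v))$ is at most the sum of $d(t,t')$ over these changes.

Let $g_t>g_{t'}$. The change from $t$ to $t'$ occurs at $\theta$ when, for some $y>0$,
$$X_t=yw_t,\qquad X_{t'}=yw_{t'},\qquad X_{t''}>yw_{t''}\ \text{ for all other }t''\in M.$$
The map $(y,\theta)\mapsto(yw_t,yw_{t'})$ is injective, and its Jacobian has absolute value $y\lambda w_tw_{t'}(g_t-g_{t'})$. So the change occurs at $\theta$ with density
$$\int_0^\infty y\lambda w_tw_{t'}(g_t-g_{t'})e^{-yW}dy=\lambda p_tp_{t'}(g_t-g_{t'}).$$
Using (2.4) and then symmetry,
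$$E[d(f(u),f(v))\mid\lambda]\le\int_0^1\lambda\sum_{t,t'}p_tp_{t'}(g_t-g_{t'})_+(\varphi_t+\varphi_{t'})\,d\theta=\int_0^1\lambda\sum_{t,t'}p_tp_{t'}|g_t-g_{t'}|\,\varphi_t\,d\theta .$$

If $F$ is the distribution function of $g_t$ under $p$, then
$$\sum_{t,t'}p_tp_{t'}|g_t-g_{t'}|=\int_{-\ell}^{\ell}2F(1-F)\le\ell .$$
Also $\varphi_t\le\mu+(\varphi_t-\mu)_+$, $\ |g_t-g_{t'}|\le2\ell$, and $\sum_tp_t(\varphi_t-\mu)_+\le\sigma/2$. Therefore
$$E[d(f(u),f(v))\mid\lambda]\le\ell\int_0^1(\lambda\mu+\lambda\sigma)\,d\theta.$$

Now fix $\theta$ and average over $\lambda$, which has density $1/(\kappa\lambda)$ on $[\xi_0/\Delta,\xi_1/\Delta]$. By (2.2),
$$E[\lambda\mu]\le\frac{\ln N+9s\xi_1}{\kappa},\qquad E[\lambda\sigma]\le\sqrt{E[\lambda^2\sigma^2]}\le\sqrt{\frac{\ln N}{\kappa}} .$$
Integrating over $\theta$ proves the lemma. ■

## 3. An $O(\log h/\log\log h)$-Approximation Algorithm

We now show that if $h(H,T)\le h$, then the path distances of $H$ make $T$ a $(2^{O(\log^*h)},5h^3)$-reducible space.

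We peel $H$ into a tree of nested regions, in which the border of each region lies close to at most $h^2$ paths. Each terminal determines an interval on a root path of the tree, and is close to the paths of every node in that interval. The task is to select one node from each interval so that nearby terminals select few different nodes. We begin with the tool that makes this selection.

For nodes of a finite rooted tree, write $x\preceq y$ if $x$ is on the path from the root to $y$. A *hierarchy of depth $L$* is a sequence $\Pi_0,\dots,\Pi_L$ of partitions of the nodes into connected *blocks*. Each partition refines the previous one, $\Pi_0$ has one block, and the blocks of $\Pi_L$ are single nodes. Since blocks are connected,
$$\text{if $x\preceq y\preceq x'$ and a block contains $x$ and $x'$, then it contains $y$.} \tag{3.1}$$

A set $J$ of nodes is *thin* if it lies on one root-to-leaf path and, for each $j<L$, every block of $\Pi_j$ contains at most three blocks of $\Pi_{j+1}$ that meet $J$.

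An *$m$-chain* is a sequence of nodes $\tau(m)\preceq\dots\preceq\tau(0)$. A family of $m$-chains is *coherent* if the set of all their entries is thin, and $\tau(i+1)\preceq\tau'(i)$ for all members $\tau,\tau'$ and all $0\le i<m$.

Put $n(L)=0$ for $L\le2$, and $n(L)=1+n(\lceil\log_2(L+1)\rceil)$ otherwise. Then $n(L)=O(\log^*L)$.

**LEMMA 3.1.** *Given a tree with a hierarchy of depth $L$, let $n=n(L)$ and $m=2^{n+1}-2$. There is a polynomial-time rule that assigns to every $m$-chain $\tau$ a node $\operatorname{sel}(\tau)$ with $\tau(m)\preceq\operatorname{sel}(\tau)\preceq\tau(0)$, and that takes at most $9\cdot6^n$ values on every coherent family.*

*Proof.* We use induction on $n$. If $n=0$, a thin set has at most $3^L\le9$ nodes, and we take $\operatorname{sel}(\tau)=\tau(0)$.

Let $n\ge1$, $m'=2^n-2$, and $b=m'+1$, so that $m=2b$. View the levels $0,1,\dots,L$ as a path rooted at $0$. The dyadic intervals form a hierarchy of depth $\lceil\log_2(L+1)\rceil$ on this path, in which every set is thin. By induction we have a rule $\operatorname{sel}'$ for its $m'$-chains.

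For an $m$-chain $\tau$ and $0\le i\le m'$, let $\hat\tau(i)$ be the largest $j$ such that $\tau(b+1+i)$ and $\tau(b-1-i)$ share a block of $\Pi_j$. By (3.1), $\hat\tau$ is an $m'$-chain of levels. If $\tau,\tau'$ belong to a coherent family and $i<m'$, then
$$\tau(b+2+i)\preceq\tau'(b+1+i)\preceq\tau'(b-1-i)\preceq\tau(b-2-i),$$
and so $\hat\tau(i+1)\le\hat\tau'(i)$. Thus a coherent family of chains gives a coherent family of chains of levels.

To define $\operatorname{sel}(\tau)$, let $j=\operatorname{sel}'(\hat\tau)$. If $j=L$, select $\tau(b)$. Otherwise let $B'$ be the block of $\Pi_{j+1}$ that contains $\tau(b)$. Since $j+1>\hat\tau(m')$, this block does not contain both $\tau(m)$ and $\tau(0)$.

- If $\tau(m)\notin B'$, select the top node of $B'$.
- Otherwise $\tau(0)\notin B'$. Select the last node of $B'$ on the path from the root to $\tau(0)$.

By (3.1), the selected node lies between $\tau(m)$ and $\tau(0)$.

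Now take a coherent family, with entries on a root-to-leaf path $P$. At most $9\cdot6^{n-1}$ levels $j$ arise from it. Fix one of them, arising from the member $\tau_*$. Since $j\le\hat\tau_*(0)$, some block $B$ of $\Pi_j$ contains both $\tau_*(b+1)$ and $\tau_*(b-1)$. Every member $\tau$ satisfies $\tau_*(b+1)\preceq\tau(b)\preceq\tau_*(b-1)$, so $\tau(b)\in B$.

If $j=L$, then $B$ is a single node, and it is the only node selected with this $j$. If $j<L$, thinness leaves at most three choices of $B'\subseteq B$, and the selected node is an end of the path $B'\cap P$. So each level accounts for at most six nodes. ■

Let $H$ be a graph with nonnegative edge lengths, let $T\subseteq V(H)$ satisfy $h(H,T)\le h$, and suppose that $d$ is the path distance of $H$ on $T$. By scaling, it suffices to construct the partition for $\Delta=1$. Put
$$q=\lceil\log_2 (2h)\rceil,\qquad L=h(q+1),\qquad n=n(L),\qquad m=2^{n+1}-2,\qquad R=m+2,\qquad\gamma=R/h .$$

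Obtain $H'$ from $H$ by deleting the edges longer than $R$ and subdividing each remaining edge into $2h$ equal pieces. Edges of $H'$ have length at most $\gamma/2$. Distances between terminals do not decrease, and those that were at most $R$ are unchanged.

We still have $h(H',T)\le h$. To see this, intersect the branch sets of a rooted clique minor of $H'$ with $V(H)$. The resulting sets contain terminals and are connected in $H$. If two branch sets touch inside a subdivided edge, then each contains one end of that edge, because each is connected and contains an original vertex. So the resulting sets are pairwise adjacent in $H$.

A set of terminals of diameter at most 1 lies in one component of $H'$. We may therefore treat the components separately, and we assume that $H'$ is connected.

We build a rooted tree. Each node $x$ has a *region* $D_x\subseteq V(H')$, a *list* $(S_1,\dots,S_p)$ of vertex sets, and a *rank* $\operatorname{rk}(x)$. The root has region $V(H')$, the empty list, and rank 1. Every node is processed as follows.

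> **The Tree Procedure (at node $x$)**
>
> 1. Choose a terminal $a_x\in D_x$. For each $j\le p$, take a shortest path in $H'[D_x]$ from $a_x$ to some vertex with a neighbor in $S_j$. Let $Q_x$ be the union of these paths, or the one-vertex path $a_x$ if $p=0$. Append $S_{p+1}=V(Q_x)$ to the list. We say that this set is *born* at $x$.
> 2. Let $Y_x=S_{\operatorname{rk}(x)}\cup\dots\cup S_{p+1}$. Let $Z_x$ be the set of vertices of $D_x$ within distance $\gamma$ of $Y_x$ in $H'[D_x\cup Y_x]$. Take a shortest-path forest of this graph whose roots are the vertices of $Y_x$, and add each vertex of $Z_x$ to the set that contains its root. Call the resulting list $(S_1^+,\dots,S_{p+1}^+)$.
> 3. For each component $D$ of $H'[D_x\setminus Z_x]$ that contains a terminal, create a child with region $D$. Its list consists of copies of those $S_j^+$ that are adjacent to $D$, in the same order. Its rank is the least $j$ for which $S_j^+$ is dropped, or $p+2$ if no set is dropped.

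The sets $Z_x$ are disjoint and $a_x\in Z_x$, so the tree has at most $k$ nodes.

**CLAIM 3.2.** *The following hold at every node $x$ before it is processed.*

(a) *The sets $S_1,\dots,S_p,D_x$ are disjoint, connected, and pairwise adjacent, and each contains a terminal.*

(b) *Every vertex outside $D_x$ with a neighbor in $D_x$ belongs to some $S_j$.*

(c) $1\le\operatorname{rk}(x)\le p+1\le h$.

*Proof.* These hold at the root. Suppose that they hold at $x$, and consider a child with region $D$. By steps 1 and 2, the sets $S_j^+$ are disjoint, connected, and pairwise adjacent, and each contains a terminal. Their union is $S_1\cup\dots\cup S_p\cup Z_x$. Step 3 now gives (a).

A vertex outside $D$ with a neighbor in $D$ lies in $Z_x$ or outside $D_x$. In both cases it lies in some $S_j^+$, and this set is kept. This gives (b).

All sets before the first dropped one are kept, so the child's rank exceeds the length of its list by at most one. The last inequality in (c) follows from (a) and $h(H',T)\le h$. ■

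**CLAIM 3.3.** *Suppose that the set $S_j^+$ at node $x$ was born at $z\preceq x$. Then $S_j^+\subseteq D_z$, and each of its vertices is within distance $R$ of $Q_z$ in $H'[D_z]$.*

*Proof.* Follow the set along the tree path from $z$ to $x$. It gains only vertices of $D_z$. It can grow at a node $y\ne z$ only if its position there is at least $\operatorname{rk}(y)$. In that case an earlier set was dropped on entering $y$, so its position has just decreased. Its position at birth is at most $h$. Counting $z$, it therefore grows at most $h$ times, each time by distance at most $\gamma=R/h$. ■

Call a node $x$ *near* a terminal $t$ if $t\in D_x$ and $H'[D_x]$ contains a path of length at most $R$ from $t$ to $Z_x$.

**LEMMA 3.4.** *The tree has a hierarchy of depth $L$ such that, for every terminal $t$, the set of nodes near $t$ is thin.*

*Proof.* For $0\le i\le h$, detach every nonroot node of rank at most $i$ from its parent, and call the resulting components *$i$-phases*. The only $0$-phase is the whole tree, and the $h$-phases are single nodes.

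Let $1\le i\le h$, and let $x$ lie in an $(i-1)$-phase with top node $z$. Define $\nu_i(x)$ to be the number of nodes $y$ of rank $i$ with $z\prec y\preceq x$. For $0\le g\le q$, let $\Pi_{i,g}$ split each $(i-1)$-phase into the maximal connected sets on which $\lfloor\nu_i/2^g\rfloor$ is constant. Then $\Pi_{i,0}$ is the partition into $i$-phases. The one-block partition, followed by
$$\Pi_{1,q},\dots,\Pi_{1,0},\ \Pi_{2,q},\dots,\Pi_{2,0},\ \dots,\ \Pi_{h,q},\dots,\Pi_{h,0},$$
is a hierarchy of depth $h(q+1)=L$.

Fix $t$. The nodes whose regions contain $t$ lie on one root-to-leaf path. Along this path, $\nu_i$ is nondecreasing inside each $(i-1)$-phase. So nodes of the path that share an $(i-1)$-phase and a value of $\lfloor\nu_i/2^g\rfloor$ also share a block of $\Pi_{i,g}$. In particular, for $g\ge1$, a block of $\Pi_{i,g}$ contains at most two blocks of $\Pi_{i,g-1}$ that meet the path.

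It remains to treat the passage from an $(i-1)$-phase $B$, with top node $z$, to $\Pi_{i,q}$. We show that if $x\prec x'$ lie in $B\setminus\{z\}$ and both are near $t$, then
$$\nu_i(x')-\nu_i(x)<2h. \tag{3.2}$$
Since $2h\le2^q$, the near nodes of $B\setminus\{z\}$ then occupy at most two blocks of $\Pi_{i,q}$. The node $z$ occupies at most one more, and the lemma follows.

Every node from $x$ to $x'$ has rank at least $i$. Hence the first $i-1$ sets of the list are neither enlarged nor dropped between $x$ and $x'$. In particular, they remain disjoint from $D_x$.

Take a path $P$ in $H'[D_x]$ of length at most $R$ from $t$ to $Z_x$. For $x\prec y\preceq x'$, the region $D_y$ contains $t$ and misses $Z_x$. Let $w_y$ be the first vertex of $P$ outside $D_y$, and let $\ell_y$ be the length of $P$ from $t$ to $w_y$. The numbers $\ell_y$ do not increase as $y$ descends. By Claim 3.2(b), $w_y$ belongs to a set in the list of $y$. Since $w_y\in D_x$, this set has position at least $i$.

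Suppose that $x\prec y\prec x'$ and $\operatorname{rk}(y)=i$, and let $y'$ be the next node toward $x'$. Then $w_y\in Y_y$. So $Z_y$ contains every vertex of $P$ that precedes $w_y$ by length at most $\gamma$. Since $t\in D_{y'}$, it follows that $\ell_y>\gamma$. Edges have length at most $\gamma/2$, so some vertex of $P$ precedes $w_y$ by a length in $[\gamma/2,\gamma]$. This vertex is not in $D_{y'}$. Hence
$$\ell_y>\gamma\qquad\text{and}\qquad\ell_{y'}\le\ell_y-\gamma/2 .$$
All the lengths are at most $R=h\gamma$, so there are at most $2h-2$ such nodes $y$. Allowing one more for $x'$ gives (3.2). ■

We can now construct the partition.

**LEMMA 3.5.** *Let $d$ be the path distance on $T$ of a graph $H$ with nonnegative edge lengths and $h(H,T)\le h$. Then $(T,d)$ is $(s,5h^3)$-reducible, where $s=25\cdot6^n=2^{O(\log^*h)}$. Given $H$, $T$, $h$, and $\Delta$, the partition and its centers can be sampled in time polynomial in $h$ and the input size.*

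*Proof.* As above, take $\Delta=1$. Let $\operatorname{Ball}(t,i)$ be the closed ball of radius $i$ around $t$ in $H'$. For a terminal $t$ and $0\le i\le m$, the nodes whose regions contain $\operatorname{Ball}(t,i+1)$ form a path from the root. Let $\tau_t(i)$ be the last of them. Then $\tau_t$ is an $m$-chain. Moreover,
$$\operatorname{Ball}(t,i+1)\text{ meets }Z_{\tau_t(i)}. \tag{3.3}$$
Otherwise the ball, being connected and containing a terminal, would lie in the region of a child. Apply Lemma 3.1 to the hierarchy of Lemma 3.4, and put $x(t)=\operatorname{sel}(\tau_t)$.

Consider a node $x$ whose sets $S_1^+,\dots,S_{p+1}^+$ were born at $z_1,\dots,z_{p+1}$. Let $\psi_{x,j}(v)$ be the distance from $a_{z_j}$ to $v$ in $H'[D_{z_j}]$. Choose $\zeta_1,\dots,\zeta_h$ independently and uniformly in $[0,h)$. Give each terminal $t$ with $x(t)=x$ the label
$$\Big(x;\ \Big\lfloor\frac{\psi_{x,1}(t)+\zeta_1}{h}\Big\rfloor,\dots,\Big\lfloor\frac{\psi_{x,p+1}(t)+\zeta_{p+1}}{h}\Big\rfloor\Big).$$
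The parts are the sets of terminals with equal labels.

*Property (P2).* Let $U\subseteq T$ have diameter at most 1, and fix $t_0\in U$. For $t,t'\in U$ we have $\operatorname{Ball}(t',i+1)\subseteq\operatorname{Ball}(t,i+2)$. Thus $\tau_t(i+1)\preceq\tau_{t'}(i)$ for $i<m$.

By (3.3), for $t\in U$ and $i\le m$ there is a walk from $t_0$ through $t$ to $Z_{\tau_t(i)}$ that stays in $\operatorname{Ball}(t,i+1)$ and has length at most $i+2\le R$. So every $\tau_t(i)$ is near $t_0$. By Lemma 3.4 the family $(\tau_t)_{t\in U}$ is coherent. Therefore $x(t)$ takes at most $9\cdot6^n$ values on $U$.

Fix one such value $x$, and let $t,t'\in U$ satisfy $x(t)=x(t')=x$. Since $x\preceq\tau_t(0)$, we have $\operatorname{Ball}(t,1)\subseteq D_x\subseteq D_{z_j}$. Hence $|\psi_{x,j}(t)-\psi_{x,j}(t')|\le1$. On these terminals, the $j$th integer of the label thus takes two values with probability at most $1/h$, and one value otherwise. By independence, the expected number of their labels is at most $(1+1/h)^h<e$. So the expected number of parts that meet $U$ is at most $9e\cdot6^n\le s$.

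*Property (P1).* Let $C$ be a part, let $x$ be the node in its label, and let $t\in C$. By (3.3) there is a path of length at most $m+1<R$ from $t$ to $Z_{\tau_t(m)}$. Since $\tau_t(m)\preceq x$, this path ends outside $D_x\setminus Z_x$. It starts in $D_x$. By step 2 and Claim 3.2(b), its first vertex outside $D_x\setminus Z_x$ belongs to some $S_j^+$. Up to that vertex the path stays in $D_x\cup S_j^+\subseteq D_{z_j}$. By Claim 3.3, $t$ is therefore within distance $2R$ in $H'[D_{z_j}]$ of a vertex $w$ of $Q_{z_j}$.

The label confines $\psi_{x,j}(t)$ to an interval of length $h$. So $\psi_{x,j}(w)$ lies in an interval of length $h+4R$ that depends only on $C$ and $j$. Cover this interval by at most $5h$ intervals of length $R$. Classify $t$ by three choices:

- the index $j$;
- one of the at most $h$ paths of $Q_{z_j}$ that contains $w$;
- one of the intervals of length $R$ that contains $\psi_{x,j}(w)$.

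There are at most $5h^3$ classes. Along each path of $Q_{z_j}$, the function $\psi_{x,j}$ measures length from $a_{z_j}$. Two terminals in the same class are therefore within distance $2R+R+2R=10\cdot2^n\le s$. Let $M(C)$ consist of one terminal from each nonempty class.

The construction uses polynomially many shortest-path computations and applications of Lemma 3.1. ■

The main theorem follows by combining this lemma with the rounding procedure.

**THEOREM 3.6.** *A randomized polynomial-time algorithm finds, for every instance of* 0-EXTENSION*, a solution of expected cost at most*
$$(3+o(1))\frac{\ln h}{\ln\ln h}\,Z^*,\qquad h=h(G,T).$$
*The ratio depends only on $h$, and the algorithm need not know $h$. If the input includes a graph $H$ with nonnegative edge lengths whose path distance on $T\subseteq V(H)$ is $d$, then the same holds with $h=h(H,T)$.*

*Proof.* Suppose first that $h$ is known. Let $N=\max\{5h^3,16\}$ and let $s$ be as in Lemma 3.5. Then $s=(\ln N)^{o(1)}$, so Lemma 2.3 gives $\Phi(s,N)=(3+o(1))\ln h/\ln\ln h$. Let $\delta^*$ be an optimal solution of (MET). The assertion about $H$ follows by rounding $\delta^*$ with the partitions of Lemma 3.5.

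For the assertion about $G$, treat its components separately. A component without terminals is mapped to a single terminal at no cost. In any other component, give each edge $uv$ the length $\delta^*(u,v)$, and let $\rho$ be the path distance. Then $\rho\ge d$ on pairs of terminals, and $\rho(u,v)=\delta^*(u,v)$ for every edge $uv$. Apply Lemma 3.5 to the component, and run the rounding procedure with $\rho$ in place of both $\delta$ and $d$. For every edge $uv$,
$$E[d(f(u),f(v))]\le E[\rho(f(u),f(v))]\le\Phi(s,N)\,\delta^*(u,v).$$
Summing with the edge weights gives the bound.

If $h$ is unknown, try each value $h'=1,\dots,k$. Abandon a trial if the tree procedure reaches a node with $p+1>h'$, and return the cheapest solution found. By Claim 3.2(c), the trial with $h'=h$ is never abandoned. ■

**COROLLARY 3.7.** 0-EXTENSION *has a randomized polynomial-time algorithm with expected ratio $O(\log r/\log\log r)$ on instances in which $G-T$ has no $K_r$-minor. The same bound holds if $G-T$ has no $K_{r,r}$-minor, has treewidth at most $r$, or has genus at most $r$.*

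*Proof.* For each terminal $t$ and each edge at $t$, move that end of the edge to a new terminal at distance 0 from $t$. Solutions of the two instances correspond with equal costs, and the value of (MET) does not increase. Every terminal now has degree at most one.

In a rooted clique minor of order at least three, every branch set must therefore contain a nonterminal. Removing the terminals from the branch sets leaves a clique minor of $G-T$ of the same order. So the new instance has $h\le\max\{2,r-1\}$, and Theorem 3.6 applies. Each of the other three classes excludes a clique minor of order $O(r)$. ■

## 4. The Integrality Ratio

Let $I(h)$ be the supremum of the integrality ratio of (MET) over all instances with $h(G,T)\le h$. Our upper bound and the theorem of Chen and Zhu determine the exponent of $\log h$ in $I(h)$.

**THEOREM 4.1.** *We have $I(h)\le(3+o(1))\ln h/\ln\ln h$. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that $I(h)\ge c_\varepsilon\log^{1-\varepsilon}h$ for infinitely many $h$.*

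*Proof.* The proof of Theorem 3.6 uses only an upper bound on $h(G,T)$, so it gives the first assertion. The second is due to Chen and Zhu [9, Theorem 1]. For arbitrarily large $k$, they construct instances with $k$ terminals whose optimal cost is at least $c_\varepsilon\log^{1-\varepsilon}k$ times the value of the earthmover relaxation. That value is at least $Z^*$, and these instances have $h(G,T)\le k$. ■

For the same reason, an upper bound of $o(\log h/\log\log h)$ would improve the order of the bound of [11] for general graphs.

The guarantee of Lemma 2.3 holds for each pair of points separately, so it also gives a Lipschitz extension theorem. For $K_r$-minor-free graphs, this improves the bound $O(\log r)$ that Conroy and Filtser [10] obtain through [16].

**COROLLARY 4.2.** *Let $T$ be a set of vertices of a finite connected graph $H$ with positive edge lengths, equipped with the path metric, and let $h=h(H,T)$. Every 1-Lipschitz map from $T$ to a Banach space extends to any metric space containing $T$, with Lipschitz constant $O(\log h/\log\log h)$.*

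*Proof.* The rounding procedure uses the finiteness of $V$ only for its running time. For an arbitrary space, sample $\mathcal P_\Delta$ for every integer power of two $\Delta$. Extend the given map $F$ by $u\mapsto E[F(f(u))]$. By Lemmas 2.3 and 3.5,
$$\big\|E[F(f(u))]-E[F(f(v))]\big\|\le E[d(f(u),f(v))]\le O\Big(\frac{\log h}{\log\log h}\Big)\,\delta(u,v).\qquad■$$
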